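# Order-Free and Singularity-Free MRAC for Infinite-Dimensional Plants with Unknown Delays and Unknown High-Frequency Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops an output feedback model reference adaptive control (MRAC) method for continuous-time linear time-invariant (LTI) plants that may be multivariable, unstable and infinite-dimensional. The reference input is bounded and uniformly continuous. The only design condition is that some fixed linear law with finite-measure kernels, unknown to the designer, stabilizes the plant, keeps its signals bounded, and makes the tracking error square integrable and vanishing. One adaptive law then achieves bounded signals and asymptotic tracking without excitation, and its parameters converge weakly. It is given no order, relative degree, delay, gain or decay rate of the plant memory. It stores all past data and performs a large finite search at each update, so the result concerns solvability and not efficiency. For scalar minimum-phase plants without input delay, whose relative degree is at most that of the reference model, a convex least-squares law with a piecewise constant tuning gain replaces the search, and the number of switches is bounded explicitly. Finally, no deterministic controller can guarantee any convergence rate on the general class.

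## I. Introduction

MRAC makes the output of an unknown plant follow that of a reference model. The classical theory [2] requires a minimum-phase plant with known order, known relative degree and known sign of the high-frequency gain. Removing these requirements is a long-standing theme of adaptive control.

The sign condition was removed by Nussbaum gains [3], [4] and by modified least-squares estimates [5]. Hysteresis switching handles an unknown relative degree [6] and unknown gain matrices [7]. Later designs use interval excitation [8] or input normalization [9]. Our starting point is the theorem of Zhang, Zhang and Sun [1]. It asserts boundedness and asymptotic tracking for scalar minimum-phase plants of known order and relative degree, with nothing known about the gain. All these MRAC designs estimate a parameter vector of known finite dimension.

For infinite-dimensional plants, universal controllers achieve stabilization [10] and track references from a known finite-dimensional generator [11]; see the survey [12]. Predictor and backstepping designs treat unknown delays or coefficients within a known structure [13]–[15]. Unfalsified control needs no plant model and proves stability under a feasibility condition [16], [17].

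A search through a dense set of controllers can stabilize a plant because stability survives small perturbations. Exact tracking of arbitrary references does not survive them. Moreover, no finite data record identifies a plant with infinite memory. To our knowledge, exact adaptive tracking has remained open for plants whose structure and memory are both unknown. The contributions of this paper are as follows.

1. We construct one adaptive law that achieves bounded signals and asymptotic tracking whenever a fixed stabilizing linear law does so with square-integrable error (Theorem 1). All three assumptions of [1] are replaced by this feasibility condition. It covers multivariable plants, unknown state delays with infinite memory, and unknown input delays no longer than the delay of the reference model. A version with a prescribed error tolerance allows persistent disturbances.
2. For scalar minimum-phase plants without input delay, possibly infinite-dimensional, we retain the architecture of [1]: a linear regression, least squares and a piecewise constant tuning gain. Only an upper bound on the relative degree is needed. We bound the gains and the number of switches explicitly (Theorem 2).
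3. We show that on the general class no deterministic controller can improve asymptotic tracking to any prescribed rate (Proposition 2).

Several ingredients are borrowed. Testing inactive controllers on recorded data comes from unfalsified control [16], and reconstructed trajectories are used in online control [18]. Our update law combines hierarchical hysteresis [6], [19] with the summable penalties of Borwein and Preiss [20]. Its analysis uses Γ-convergence [21] and regularization in spaces of measures [22]. The new step is an online selection whose estimates converge together with their total variation. This yields exact tracking without any known bound on the tail of the plant memory.

Section II states the problem. Section III contains the designs and their analysis. Section IV gives examples, and Section V concludes.

**Notation.** Signals are locally bounded Borel functions that vanish for $t<0$. The set $\mathcal M$ consists of finite real matrix measures on $[0,\infty)$, identified with their Laplace transforms. We write $\mu[x]$ for convolution with a signal, and products of measures are convolutions. The measure $|\mu|$ is the sum of the variations of the entries of $\mu$, and $\|\mu\|=|\mu|([0,\infty))$. Weak\* convergence against $C_0[0,\infty)$ is written $\rightharpoonup$, and
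$$\operatorname{dist}(\mu,\mu')=\int_1^2|\mu(s)-\mu'(s)|\,ds .$$
The algebra $\mathcal W\subset\mathcal M$ consists of a constant plus an $L^1$ kernel. We put $F=1/(s+1)$, $H_k=k/(s+k)$ and $a_+=\max(a,0)$. Finally, $\mathcal U$ is the set of bounded signals with
$$\lim_{h\downarrow0}\ \limsup_{t\to\infty}\ \sup_{0\le\tau\le h}|x(t+\tau)-x(t)|=0 .$$
The standard facts (F1)–(F3) and Lemmas 4 and 5 are in the Appendix.

## II. Problem Statement

### A. System model

Consider the plant
$$y=G[u]+y_0,\qquad u(t)\in\mathbb R^{n_u},\quad y(t)\in\mathbb R^{n_y}. \tag{1}$$
Here $G$ is an unknown, locally finite matrix measure on $[0,\infty)$. The unknown signal $y_0$ represents initial conditions and disturbances. Neither is assumed bounded.

The reference output is $y^*=W^*[r]$, where $W^*\in\mathcal M$. Throughout, $r$ is bounded and uniformly continuous on $[0,\infty)$. The signals $y$, $r$ and $y^*$ are measured. Put
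$$e=y-y^*,\qquad w=\begin{bmatrix}u\\y\end{bmatrix},\qquad \phi=\begin{bmatrix}F[w]\\ r\end{bmatrix}.$$

### B. Control objective and design conditions

Given a tolerance $\delta\ge0$, the objective is to keep $w$ bounded and to achieve $\limsup_{t\to\infty}|e(t)|\le\delta$. Asymptotic tracking is the case $\delta=0$.

For $\theta=[\theta_u,\theta_y,\theta_r]\in\mathcal M$, consider the fixed law with an auxiliary input $v$:
$$u=\theta[\phi]+v. \tag{2}$$
Substituting (1) gives a Volterra equation for $u$ with the locally bounded kernel $(\theta_u+\theta_yG)F$. By (F2), its unique solution gives
$$w=w_\theta+\rho_\theta[v],\qquad \rho_\theta=\begin{bmatrix}I\\G\end{bmatrix}\big(I-(\theta_u+\theta_yG)F\big)^{-1}, \tag{3}$$
where $w_\theta$ is the response for $v=0$. We call $\theta$ *stabilizing* if $\rho_\theta\in\mathcal M$.

**(A)** There is a stabilizing $\theta^*$ whose response $w^\circ=w_{\theta^*}$ is bounded and whose tracking error $e^\circ$ satisfies $e^\circ\in\mathcal U$ and $(|e^\circ|-\delta)_+\in L^2$.

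For $\delta=0$, the conditions on $e^\circ$ say that $e^\circ\in L^2$ and $e^\circ\to0$. For $\delta>0$, they hold if $e^\circ\in\mathcal U$ and $\limsup|e^\circ|<\delta$. The designer does not know $\theta^*$. The next result verifies (A) from the plant equations.

**Proposition 1.** *Let the plant be*
$$D[y]=N[u]+d, \tag{4}$$
*where $D-I$ and $N$ have $L^1$ kernels, and $d$ is bounded, square integrable and tends to zero. Suppose that*

1. *$[D(s)\ \ N(s)]$ has full row rank for $\operatorname{Re}s\ge0$;*
2. *$N\Lambda=DW^*$ for some $\Lambda\in\mathcal M$.*

*Then (A) holds with $\delta=0$ for every reference input $r$.*

*Proof.* Equation (4) has the form (1) by (F2). The maximal minors of $[D\ N]$ have no common zero in the closed right half-plane or at infinity. By (F3) and Cramer's rule, there are $X,Y\in\mathcal W$ with $DX+NY=I$. Necessarily $X(\infty)=I$.

Since $NH_k\to N$ in norm, we may replace $Y$ by $H_kY$ with a small error in this identity. We then approximate the $L^1$ kernels of $X$ and $Y$ by sums of decaying exponentials. This gives stable rational $X,Y$ with $X(\infty)=I$ and $Y(\infty)=0$, such that $U=DX+NY$ is nonsingular for $\operatorname{Re}s\ge0$.

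Take a left coprime factorization $YX^{-1}=X_1^{-1}Y_1$ over the stable proper rational functions [24], normalized so that $X_1(\infty)=I$. Then $Y_1(\infty)=0$. Put
$$M=\begin{bmatrix}X_1&Y_1\\-N&D\end{bmatrix}.$$
For $\operatorname{Re}s\ge0$, the kernel of the first block row has dimension $n_y$. It contains the columns of $[-Y^T\ X^T]^T$, which the second block row maps to the nonsingular matrix $U$. Hence $M(s)$ is nonsingular. Since $M(\infty)=I$, (F3) gives $M^{-1}\in\mathcal W$.

Choose $[\theta_u^*,\theta_y^*]=(s+1)[I-X_1,\,-Y_1]$ and $\theta_r^*=X_1\Lambda+Y_1W^*$. By condition 2, the solution of (2) and (4) is
$$w=\begin{bmatrix}\Lambda\\W^*\end{bmatrix}[r]+M^{-1}\begin{bmatrix}v\\d\end{bmatrix}.$$
Thus $\theta^*$ is stabilizing and $w^\circ$ is bounded. The error $e^\circ$ is an $\mathcal M$-filtered copy of $d$, so it is square integrable and tends to zero. □

Condition 2 says that $G\Lambda=W^*$. It is necessary for any fixed stabilizing law to reproduce the reference model. Every strictly proper, stabilizable and detectable state-space plant has a representation (4) satisfying condition 1.

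**Remark 1.** Consider the scalar plant
$$P(s)[y]=k_pe^{-\tau s}Z(s)[u], \tag{5}$$
where $k_p\neq0$, and $P$ and $Z$ are monic of degrees $n$ and $n-n^*$, with $n^*\ge1$. Their other coefficients may be arbitrary elements of $\mathcal M$. This allows infinitely many discrete and distributed delays.

Suppose $Z(s)\ne0$ for $\operatorname{Re}s\ge0$. Let $W^*=e^{-T_0s}/R_m(s)$, where $T_0\ge\tau$ and $R_m$ is Hurwitz of degree at least $n^*$. Proposition 1 applies with
$$D=F^nP,\qquad N=k_pe^{-\tau s}F^nZ,\qquad \Lambda=e^{-(T_0-\tau)s}\frac{P}{k_pZR_m}.$$
Here $\Lambda\in\mathcal M$ because $F^{n-n^*}Z$ is invertible in $\mathcal W$ by (F3). Initial conditions, bounded histories of finite length, and $L^2$ disturbances in (5) all give an admissible $d$. The plants of [1] are the case of constant coefficients and $\tau=T_0=0$. ∇

### C. Technical issues

**Review of the traditional framework.** Classical MRAC rests on the error equation $e=(k_p/R_m)[u-\theta^{*T}\phi]$, with a finite regressor $\phi$ and up to decaying terms [2]. Its counterpart here is the following.

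**Lemma 1.** *Under (A), put $\rho^*=\rho_{\theta^*}$, and let $\rho_y^*$ denote its last $n_y$ rows. For every input $u$,*
$$w=w^\circ+\rho^*\big[u-\theta^*[\phi]\big],\qquad e=e^\circ+\rho_y^*\big[u-\theta^*[\phi]\big]. \tag{6}$$

*Proof.* Apply (3) with $v=u-\theta^*[\phi]$. □

**Clarification of the issues.** The unknown scalar $k_p$ has become an unknown measure $\rho^*$. Three questions arise.

1. How can $(\theta^*,\rho^*)$ be estimated without dividing by an estimate?
2. How can the estimates be made to converge when the problem is nonconvex and many parameters fit the data?
3. How can the estimates be prevented from moving mass into the ever more remote past? Weak\* convergence permits this, and the control law would then have no limit.

## III. Output Feedback MRAC Design

### A. Construction of the MRAC law

At each integer time $k\ge1$ we compute an estimate $\Theta_k=(\theta_k,\rho_k)$, starting from $\Theta_0=0$. The control law is
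$$u(t)=\theta_k[\phi](t),\qquad k\le t<k+1. \tag{7}$$
It contains no division. By (F2), the closed loop has a unique solution on each of these intervals. Hence it has a unique locally bounded solution on $[0,\infty)$. The analysis below takes place along this solution.

### B. Specification of the estimation cost

For $\Theta=(\theta,\rho)\in\mathcal M$, define the measurable signals
$$\hat w_\Theta=w-\rho\big[u-\theta[\phi]\big],\qquad \hat e_\Theta=e-\rho_y\big[u-\theta[\phi]\big]. \tag{8}$$
They are the response and the error that $\theta$ would have produced if $\rho$ were its closed-loop map. Put
$$E_k(\Theta)=\sup_{t\le k}|H_k[\hat w_\Theta](t)|+\big\|(|H_k[\hat e_\Theta]|-\delta)_+\big\|_{L^2(0,k)},$$
$$E_\infty(\Theta)=\|\hat w_\Theta\|_{L^\infty}+\big\|(|\hat e_\Theta|-\delta)_+\big\|_{L^2},$$
and $J_k(\Theta)=\|\Theta\|+E_k(\Theta)$ for $k\le\infty$. For finite $k$, the cost $J_k$ uses only data from $[0,k)$.

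By Lemma 1, the pair $\Theta^*=(\theta^*,\rho^*)$ has the finite cost
$$J^*:=J_\infty(\Theta^*)=\|\Theta^*\|+\|w^\circ\|_{L^\infty}+\|(|e^\circ|-\delta)_+\|_{L^2}. \tag{9}$$
This number does not depend on the input applied.

The search at time $k$ is restricted to tapped delay lines. Let
$$b_k=1+\sup_{t<k}|u(t)|+\sup_{t<k}|\phi(t)|,\qquad g_k=\lceil k^2b_k\rceil .$$
Let $\mathcal S_k$ be the finite set of all $\Theta$ with $\|\Theta\|\le k$ that are carried by the points $i/g_k$, $0\le i<kg_k$, and whose masses have entries in $g_k^{-3}\mathbb Z$. Let $q$ be the number of scalar entries of $\Theta$.

**Lemma 2.** *The costs have the following properties.*

(i) *For each $\Theta\in\mathcal M$, with $L=\|\Theta\|$, there are $\pi_k\Theta\in\mathcal S_k$, $k\ge L$, such that $\|\pi_k\Theta\|\le L$, $\pi_k\Theta\rightharpoonup\Theta$ and*
$$J_k(\pi_k\Theta)\le J_\infty(\Theta)+2(2L+q)(1+2L)k^{-1/2}.$$

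(ii) *If $\Theta^{n}\rightharpoonup\Theta$ with bounded norms and $k_n\to\infty$, then $\liminf E_{k_n}(\Theta^n)\ge E_\infty(\Theta)$.*

(iii) *Assume (A), and let $f$ be a finite nonnegative combination of functions $\operatorname{dist}(\cdot,a)$. Then*
$$\min_{\mathcal S_k}(J_k+f)\to\inf_{\mathcal M}(J_\infty+f)<\infty .$$
*The minimizers are bounded in norm, and each of their weak\* cluster points attains the infimum.*

*Proof.* (i) Discard the mass of $\Theta$ on $[k,\infty)$. Move the mass on each interval $[i/g_k,(i+1)/g_k)$ to its left endpoint, and round each entry toward zero. These operations do not increase the norm. The total rounding error is at most $qkg_k^{-2}\le q/g_k$. The Laplace transforms converge, so $\pi_k\Theta\rightharpoonup\Theta$.

If $|x|\le c$ on $[0,k)$, then on $(-\infty,k]$ the signal $H_k[x]$ is bounded by $c$ and is $2kc$-Lipschitz. It also vanishes for $t\le0$. Hence, for $\mu=\theta$ or $\mu=\rho$,
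$$|H_k(\pi_k\mu-\mu)[x](t)|\le(2kL+q)c/g_k,\qquad t\le k .$$
Apply this to
$$\hat w_{\pi_k\Theta}-\hat w_\Theta=-(\pi_k\rho-\rho)\big[u-\theta[\phi]\big]+(\pi_k\rho)(\pi_k\theta-\theta)[\phi],$$
with $c=(1+L)b_k$ in the first term and $c=b_k$ in the second. After filtering by $H_k$, the difference is at most $(2L+q)(1+2L)/k$ on $[0,k]$. The same bound holds for $\hat e$. Therefore
$$E_k(\pi_k\Theta)\le E_k(\Theta)+2(2L+q)(1+2L)k^{-1/2}.$$
The kernel of $H_k$ is nonnegative with unit mass, so $(|H_k[x]|-\delta)_+\le H_k[(|x|-\delta)_+]$. Young's inequality now gives $E_k(\Theta)\le E_\infty(\Theta)$.

(ii) Laplace transforms multiply. By (F1), the measures $H_{k_n}$, $H_{k_n}\rho^n$ and $H_{k_n}\rho^n\theta^n$ therefore converge weak\* to $1$, $\rho$ and $\rho\theta$.

For a signal $x$ and $\psi\in L^2(0,T)$, the function $\tau\mapsto\int_0^T\psi(t)x(t-\tau)\,dt$ is continuous and vanishes for $\tau\ge T$. Thus $H_{k_n}[\hat w_{\Theta^n}]$ and $H_{k_n}[\hat e_{\Theta^n}]$ converge weakly in $L^2(0,T)$ to $\hat w_\Theta$ and $\hat e_\Theta$.

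The two terms of $E_\infty$, restricted to $[0,T]$, are convex and lower semicontinuous on $L^2(0,T)$. They are therefore weakly lower semicontinuous. Let $T\to\infty$.

(iii) The infimum is finite by (9). Part (i) shows that the upper limit of the minima is at most the infimum. Since $J_k+f\ge\|\cdot\|$, the minimizers are bounded. By (F1) and part (ii), the value of $J_\infty+f$ at any cluster point is at most the lower limit of the minima along the corresponding subsequence. Both claims follow. □

### C. Development of the parameter update law

Minimizers of $J_k$ could alternate forever between distant parameters. To prevent this, the controller keeps a list of earlier estimates $a_1,\dots,a_p$, initially empty. At time $k\ge1$ it performs the following update.

1. For $j=0,\dots,p$, compute
$$V_k^j=\min_{\Theta\in\mathcal S_k}\big(J_k(\Theta)+f_j(\Theta)\big),\qquad f_j=\sum_{i=1}^j2^{-i}\operatorname{dist}(\cdot,a_i).$$
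2. Let $p_k$ be the largest $j\le p$ such that
$$V_k^i\le V_k^{i-1}+4^{-i}\quad\text{for all }1\le i\le j. \tag{10}$$
3. Let $\Theta_k$ be a minimizer for $V_k^{p_k}$, with ties broken by a fixed rule. Replace the list by $a_1,\dots,a_{p_k},\Theta_k$.

**Lemma 3.** *Under (A), the update law ensures*

(i) *$\|\Theta_k\|\le J^*+\frac13+2(2J^*+q)(1+2J^*)k^{-1/2}$ for all $k\ge1$;*

(ii) *$\Theta_k\rightharpoonup\Theta_\infty=(\theta_\infty,\rho_\infty)$, where $J_\infty(\Theta_\infty)\le J^*+\frac13$;*

(iii) *$\|\theta_k\|\to\|\theta_\infty\|$ and $\|\rho_k\|\to\|\rho_\infty\|$.*

*Proof.* The proof has three steps.

*Step 1: Bound the estimates.* Summing (10) gives
$$J_k(\Theta_k)\le V_k^{p_k}\le V_k^0+\tfrac13 .$$
For $k\ge\|\Theta^*\|$, apply Lemma 2(i) to $\Theta^*$. For smaller $k$, we have $\|\Theta_k\|\le k\le J^*$. This proves (i), and also $\limsup J_k(\Theta_k)\le J^*+\frac13$.

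*Step 2: Show that $p_k\to\infty$.* We argue by induction on $j\geq1$. Suppose $p_k\ge j-1$ for all large $k$. Then $a_1,\dots,a_{j-1}$ are eventually fixed, and the list eventually has at least $j$ entries. From then on, $a_j$ is overwritten exactly when the $j$th test in (10) fails. At such a time, the new entry $a_j=\Theta_k$ minimizes $J_k+f_{j-1}$ over $\mathcal S_k$.

Suppose this happens infinitely often. By Lemma 2(iii), a subsequence of the new entries converges to a minimizer $a$ of $J_\infty+f_{j-1}$, and $V_k^{j-1}\to J_\infty(a)+f_{j-1}(a)$. Use $\pi_ka$ as a competitor in $V_k^j$. By Lemma 2(i), there is $K$ such that
$$V_k^j\le V_k^{j-1}+\tfrac12 4^{-j}+2^{-j}\operatorname{dist}(a,a_j),\qquad k\ge K,$$
whatever the current $a_j$ is.

Some entry written after time $K$ satisfies $\operatorname{dist}(a,a_j)\le2^{-j-1}$. That entry passes the test at all later times, which is a contradiction. Thus $p_k\ge j$ eventually.

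*Step 3: Show convergence.* Fix $j$, and take $k$ so large that $p_k\ge j$ and $a_1,\dots,a_j$ have their final values. By (10),
$$J_k(\Theta_k)+f_j(\Theta_k)\le V_k^{p_k}\le V_k^{j-1}+\tfrac43\,4^{-j}. \tag{11}$$
Also $V_k^{j-1}\le J_k(\Theta_k)+f_{j-1}(\Theta_k)$. Subtracting gives $\operatorname{dist}(\Theta_k,a_j)\le\frac43 2^{-j}$.

Thus $(\Theta_k)$ is a bounded Cauchy sequence for $\operatorname{dist}$. By (F1), it has a weak\* limit $\Theta_\infty$. Step 1 and Lemma 2(ii) give the bound in (ii).

By Lemma 2(iii), $\lim_kV_k^{j-1}\le J_\infty(\Theta_\infty)+f_{j-1}(\Theta_\infty)$. Insert this in (11), use $f_j\ge f_{j-1}$, and let first $k$ and then $j$ tend to infinity. We obtain
$$\limsup J_k(\Theta_k)\le J_\infty(\Theta_\infty).$$
The three summands $\|\theta_k\|$, $\|\rho_k\|$ and $E_k(\Theta_k)$ have lower limits at least $\|\theta_\infty\|$, $\|\rho_\infty\|$ and $E_\infty(\Theta_\infty)$, respectively. Hence each converges to that value. □

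### D. Stability analysis

Put $m(t)=1+\|w\|_{L^\infty(0,t)}$. Call a signal $x$ *small* if for every $\eta>0$ there is $c_\eta$ such that
$$|x(t)|\le\eta\, m(t)+c_\eta\quad\text{for all }t.$$
Bounded signals are small. Since $m$ is nondecreasing, sums and $\mathcal M$-filtered copies of small signals are small. If $w$ equals a small signal almost everywhere, then taking $\eta=1/2$ shows that $m$ is bounded.

**Theorem 1.** *Let $r$ be bounded and uniformly continuous, and let the plant (1) satisfy (A) with tolerance $\delta\ge0$. Apply the control law (7) with the update law of Section III-C, which depend only on $\delta$ and the signal dimensions. Then $u$ and $y$ are bounded, and*
$$\limsup_{t\to\infty}|y(t)-y^*(t)|\le\delta .$$
*The estimates are bounded and converge as stated in Lemma 3, and $u(t)-\theta_\infty[\phi](t)\to0$.*

*In particular, the controller with $\delta=0$ achieves $y-y^*\to0$ for every plant in Proposition 1.*

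*Proof.* The proof has three steps.

*Step 1: Compare with the limiting law.* Let $v=u-\theta_\infty[\phi]$. By (7), $v(t)=(\theta_{\lfloor t\rfloor}-\theta_\infty)[\phi](t)$. Lemmas 3 and 4 give $v(t)/m(t)\to0$. Since $v$ is locally bounded, it is small.

*Step 2: Show boundedness.* Definition (8) gives
$$w=\hat w_{\Theta_\infty}+\rho_\infty[v],\qquad e=\hat e_{\Theta_\infty}+\rho_{\infty,y}[v]. \tag{12}$$
The signal $\hat w_{\Theta_\infty}$ is essentially bounded, because $J_\infty(\Theta_\infty)<\infty$. The signal $\rho_\infty[v]$ is small. Hence $m$ is bounded.

It follows that $\phi$ is bounded. Then $u$ is bounded by (7) and Lemma 3(i), and $y$ is bounded by (6). Step 1 now gives $v\to0$.

*Step 3: Show tracking.* The signal $F[w]$ is Lipschitz, so $\phi\in\mathcal U$. By Lemma 5(i),
$$u-\theta^*[\phi]=(\theta_\infty-\theta^*)[\phi]+v\in\mathcal U .$$
Equation (6) and $e^\circ\in\mathcal U$ then give $(|e|-\delta)_+\in\mathcal U$. By (12),
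$$(|e|-\delta)_+\le(|\hat e_{\Theta_\infty}|-\delta)_++|\rho_{\infty,y}[v]| .$$
The first term on the right is in $L^2$, and the second tends to zero. Lemma 5(ii) completes the proof. □

**Remark 2.** The proof never requires $\Theta_\infty=\Theta^*$, which is why no excitation is needed. The bounds on the gains depend on the plant only through $J^*$ and the dimensions. The price is growing memory and a very large search. No bound on the transient is claimed, and nothing is claimed when (A) fails. ∇

### E. Design of the tuning gain for minimum-phase plants

We now treat scalar plants with $W^*=1/R_m(s)$, where $R_m$ is Hurwitz of degree $\nu$, under the following condition.

**(B)** The plant is (4), with $d$ as in Proposition 1 and
$$D=1-F\alpha,\qquad N=k_pF^{n^*}(1+F\beta).$$
Here $\alpha,\beta\in\mathcal M$, $k_p\ne0$ and $1\le n^*\le\nu$ are unknown, and $1+F\beta$ has no zero in $\operatorname{Re}s\ge0$.

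This includes all plants of Remark 1 with $\tau=T_0=0$, and hence all plants of [1].

Let $S=\sum_{i=0}^{n^*}(F\alpha)^i$, and write $S(1+F\beta)=1+F\beta'$ with $\beta'\in\mathcal M$. Since $SD=1-(F\alpha)^{n^*+1}$, applying $S$ to (4) gives the linear regression
$$y=F^{n^*}\big[k_pu+\vartheta^*F[w]\big]+S[d],\qquad \vartheta^*=[k_p\beta',\ \alpha^{n^*+1}]. \tag{13}$$

The tuning gain $\sigma\in\{\pm1,\dots,\pm\nu\}$ encodes a trial sign and a trial relative degree $|\sigma|$. For $\sigma\kappa>0$, $\vartheta\in\mathcal M$ and $k\le\infty$, define
$$I_k^\sigma(\kappa,\vartheta)=|\kappa|+\frac1{|\kappa|}+\|\vartheta\|+\int_1^2|\vartheta(s)|^2ds+\int_0^k\Big(y-F^{|\sigma|}\big[\kappa u+\vartheta F[w]\big]\Big)^2dt .$$
This functional is strictly convex on its domain. Its summands are weak\* lower semicontinuous, and its sublevel sets are compact by (F1). It therefore has a unique minimizer whenever it is not identically infinite.

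Let $I^*$ be its value at $k=\infty$, $\sigma=n^*\operatorname{sign}k_p$ and $(\kappa,\vartheta)=(k_p,\vartheta^*)$. By (13), the last integral then equals $\|S[d]\|_{L^2}^2$. Thus $2\le I^*<\infty$, and $I^*$ does not depend on the input.

Start with $\sigma=1$ and a counter $i=0$. At each integer time $k\ge0$, repeat the following as long as $\min I_k^\sigma>2^{i+1}$: advance $\sigma$ in the cyclic order $1,-1,\dots,\nu,-\nu$, and increase $i$ by one. Then let $(\kappa_k,\vartheta_k)$ minimize $I_k^\sigma$, and on $[k,k+1)$ apply
$$u=\frac{r_\sigma-\vartheta_kF[w]}{\kappa_k},\qquad r_\sigma=\frac{(s+1)^{|\sigma|}}{R_m(s)}[r]. \tag{14}$$

**Theorem 2.** *Under (B), the law (14) keeps $u$ and $y$ bounded and ensures $y-y^*\to0$. The tuning gain switches at most*
$$\lceil\log_2I^*\rceil+2\nu-2$$
*times. For all $k$, the quantities $|\kappa_k|$, $1/|\kappa_k|$ and $\|\vartheta_k\|$ are at most $4^\nu I^*$. Moreover, $\kappa_k$ converges and $\vartheta_k$ converges weak\*.*

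*Proof.* The proof has four steps.

*Step 1: Count the switches.* Put $i_0=\lceil\log_2I^*\rceil-1$. Among the counter values $i_0,\dots,i_0+2\nu-1$, one corresponds to $\sigma=n^*\operatorname{sign}k_p$. At that value $\min I_k^\sigma\le I^*\le2^{i+1}$ for every $k$, so the counter cannot pass it. This bounds the number of switches.

It also gives $I_k^\sigma(\kappa_k,\vartheta_k)\le2^{i_0+2\nu}\le4^\nu I^*$, which bounds the gains. The closed loop is well posed by (F2), and (14) gives $|u(t)|\le c\,m(t)$ for a constant $c$.

*Step 2: Show convergence.* Let $\sigma$ have its final value. The minima of $I_k^\sigma$ increase to a finite limit $\bar I\le\inf I_\infty^\sigma$. By monotonicity and lower semicontinuity, any cluster point of the estimates has $I_K^\sigma\le\bar I$ for every finite $K$. It is therefore the unique minimizer $(\kappa_\infty,\vartheta_\infty)$ of $I_\infty^\sigma$, and the minimum value is $\bar I$.

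So the whole sequence converges, and so does its total cost. Each summand has a lower limit at least its value at $(\kappa_\infty,\vartheta_\infty)$, so each summand converges. In particular, $\|\vartheta_k\|\to\|\vartheta_\infty\|$.

*Step 3: Show boundedness.* Put $v=\kappa_\infty u+\vartheta_\infty F[w]-r_\sigma$. For large $t$, with $k=\lfloor t\rfloor$,
$$v=(\kappa_\infty-\kappa_k)u+(\vartheta_\infty-\vartheta_k)F[w].$$
By Lemma 4, $v/m\to0$, so $v$ is small. Since $y^*=F^{|\sigma|}[r_\sigma]$ and $\bar I<\infty$,
$$e=F^{|\sigma|}[v]+\varepsilon,\qquad \varepsilon\in L^2. \tag{15}$$
The signal $F[\varepsilon]$ is bounded, so $F[y]$ is small. By (4) and (F3), the signal
$$F^{n^*+1}[u]=k_p^{-1}(1+F\beta)^{-1}\big[DF[y]-F[d]\big]$$
is also small.

Let $x=F^j[u]$ with $j\ge1$, and let $z=F[x]$. The signal $x$ is $2m(t)$-Lipschitz up to time $t$, and $x=\dot z+z$. Averaging over $[t-h,t]$ gives
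$$|x(t)|\le h\,m(t)+(1+2/h)\sup_{\tau\le t}|z(\tau)|\qquad\text{for every }h>0 .$$
Thus $x$ is small whenever $z$ is small. Descending from $j=n^*$ to $j=1$ shows that $F[u]$ is small.

Hence $F[w]$ is small. Then $u$ is small by (14), and so is
$$y=\alpha F[y]+k_p(1+F\beta)F^{n^*}[u]+d. \tag{16}$$
Therefore $m$, $u$ and $y$ are bounded.

*Step 4: Show tracking.* Now $v\to0$. Equation (16) gives $y\in\mathcal U$, and $y^*\in\mathcal U$ as well. Apply Lemma 5(ii) to $|e|$, using (15). □

**Remark 3.** In [1], finite switching is inferred from convergence of the estimates whose signs determine the tuning gain. That inference needs a further argument when a limit is zero. Theorem 2 does not rely on it: the barrier $1/|\kappa|$ and the doubling threshold give the bounds directly. Its convex program is infinite-dimensional and is assumed to be solved exactly. ∇

## IV. Examples

The examples in this section are analytical.

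**Aircraft model.** The Boeing 737 pitch model used in [1] has $k_p=-0.023$ and
$$P=s^4+1.379s^3+2.174s^2+0.989s+0.065,\qquad Z=s^2+0.767s+0.050,$$
with $R_m=s^2+21s+108$. Multiply its input channel by $e^{-\tau s}(1+F\beta_0)$. Here $\tau\le T_0$ is an unknown actuator delay, and $\beta_0$ is any measure with $\|\beta_0\|<1$. The latter can represent aerodynamic memory with arbitrarily slow integrable decay.

As in Remark 1, Theorem 1 gives asymptotic tracking of the model $e^{-T_0s}/R_m$. If $\tau=T_0=0$, Theorem 2 gives tracking with at most $\lceil\log_2I^*\rceil+2$ switches. Neither case lies in the plant class of [1] unless the added factor is rational.

**Plants with late echoes.** The next family shows that the asymptotic conclusion of Theorem 1 cannot be strengthened to a rate.

**Proposition 2.** *Let $W^*=e^{-s}F$ and $r=1$. Let $\omega(t)>0$ decrease to zero. For every deterministic causal controller producing locally bounded inputs, there is a plant*
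$$G=e^{-s}F\Big(1+\sum_{j\ge1}c_je^{-T_js}\Big),\qquad \sum_j|c_j|\le\tfrac12,\qquad y_0=0,$$
*for which $\limsup_{t\to\infty}|e(t)|/\omega(t)=\infty$. All these plants satisfy the hypotheses of Proposition 1.*

*Proof.* For the last claim, take $D=1$, $N=G$ and $\Lambda=(1+\sum c_je^{-T_js})^{-1}$.

Put $x=F[u]$, and first run the controller with all $c_j=0$. If $x\equiv0$, then $e\to-1$, and this plant suffices. Otherwise let $t_0=\inf\{t:x(t)\ne0\}$, and choose $t_1\in(t_0,t_0+1)$ with $x(t_1)\ne0$. Choose $T_1\ge1$ and $T_{j+1}\ge T_j+1$ such that $\omega(T_j)\le4^{-j}$.

For any choice of coefficients,
$$y(t)=x(t-1)+\sum_jc_jx(t-1-T_j).$$
By causality, the closed-loop signals on $[0,t_0+1+T_j]$ do not depend on $c_j,c_{j+1},\dots$. In particular, $x(t_1)$ is the same for all these plants. At $\tau_j=t_1+1+T_j$ we therefore have
$$e(\tau_j)=C_j+c_jx(t_1),$$
where $C_j$ depends only on $c_1,\dots,c_{j-1}$.

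Choose the signs in $c_j=\pm2^{-j-1}$ successively so that $|e(\tau_j)|\ge2^{-j-1}|x(t_1)|$. Then $|e(\tau_j)|/\omega(\tau_j)\ge2^{j-1}|x(t_1)|\to\infty$. □

## V. Conclusion

For LTI plants of finite or infinite dimension, one adaptive law achieves asymptotic tracking whenever a fixed stabilizing law with finite-measure kernels achieves it with bounded signals and square-integrable error. Its estimates converge weakly without excitation, and no convergence rate can be guaranteed on this class. For scalar minimum-phase plants without input delay, a convex law suffices, and its tuning gain switches an explicitly bounded number of times. Efficient implementations remain open, as does the case in which the nominal error vanishes without being square integrable.

## Appendix: Standard Facts and Two Lemmas

**(F1)** Closed balls of $\mathcal M$ are weak\* sequentially compact, and the norm is weak\* lower semicontinuous. On a ball, weak\* convergence is equivalent to convergence in $\operatorname{dist}$, and to pointwise convergence of the transforms on $[1,2]$. These statements follow from the Banach–Alaoglu theorem and uniqueness of the Laplace transform.

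**(F2)** If $K$ has a locally integrable kernel, then $x=K[x]+f$ has a unique locally bounded solution for each signal $f$. Moreover, $(I-K)^{-1}-I$ has a locally integrable kernel [23, Ch. 2].

**(F3)** Scalar elements of $\mathcal W$ with no common zero in $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ generate the unit ideal. In particular, a square matrix over $\mathcal W$ that is nonsingular on this set has its inverse in $\mathcal W$. This is the Gelfand form of the Paley–Wiener theorem [23], [24].

**Lemma 4.** *Let $\mu_k\rightharpoonup\mu$ and $\|\mu_k\|\to\|\mu\|$. For $x=F[w]$ or $x=\phi$,*
$$(\mu_{\lfloor t\rfloor}-\mu)[x](t)/m(t)\to0 .$$

*Proof.* Total variation on the relatively open set $[0,T)$ is weak\* lower semicontinuous. Convergence of the norms therefore gives
$$\limsup_k|\mu_k|([T,\infty))\le|\mu|([T,\infty)).$$
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,T]$ and zero beyond $T+1$. We have $|F[w]|\le m$ and, almost everywhere, $|\frac{d}{dt}F[w]|\le2m$. Also $r$ is bounded and uniformly continuous. Hence $|x|\le c\,m$, and the functions
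$$\tau\mapsto\chi(\tau)x(t-\tau)/m(t),\qquad t>T+1,$$
are uniformly bounded and equicontinuous.

By the Arzelà–Ascoli theorem, they form a relatively compact subset of $C_0[0,\infty)$. The bounded sequence $\mu_k-\mu$ tends to zero uniformly on such a set. The remaining part, with $1-\chi$ in place of $\chi$, has upper limit at most $2c|\mu|([T,\infty))$. Let $T\to\infty$. □

**Lemma 5.**

(i) *The linear space $\mathcal U$ contains all bounded signals that tend to zero or are uniformly continuous on $[0,\infty)$. It is invariant under Lipschitz maps fixing zero and under filters in $\mathcal M$. Such filters also preserve convergence to zero.*

(ii) *If $x\in\mathcal U$ and $0\le x\le x_1+x_2$, where $x_1\in L^2$ and $x_2\to0$, then $x\to0$.*

*Proof.* In (i), only the statements about filters need an argument. Split the convolution at $\tau=T$. The part over $[0,T]$ inherits the asymptotic property of $x$. The remainder is at most $|\mu|((T,\infty))\sup|x|$, which tends to zero as $T\to\infty$.

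For (ii), suppose $x(t_n)\ge2\eta>0$ with $t_n\to\infty$. Since $x\in\mathcal U$, there is $h>0$ such that $x\ge\eta$ on $[t_n,t_n+h]$ for all large $n$. But the upper bound on $x$ forces $\int_{t_n}^{t_n+h}x^2\,dt\to0$, a contradiction. □
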